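# A short proof of strong convergence of a proximal algorithm for monotone mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Zhang proved that an anchored proximal algorithm for a solvable monotone mixed equilibrium problem in a Hilbert space converges strongly to the solution nearest the anchor. Besides the standard convexity and semicontinuity hypotheses, they assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf r_n>0$. We prove this theorem from one estimate, valid for all solutions at once, and one weakly convergent subsequence. The proof needs no division into cases, no preliminary bound on the iterates, no closedness or convexity of the solution set, and no property of metric projections. It also allows $\liminf r_n>0$ to be weakened to $\alpha_n/r_n^2\to0$.

**MSC:** 47J25; 47H05; 90C33; 65J15

**Keywords:** mixed equilibrium problem; proximal algorithm; Halpern iteration; strong convergence

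## 1 Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. Given $F:K\times K\to\mathbb R$ and $\varphi:K\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* asks for a point $x\in K$ with

$$F(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in K.\tag{1.1}$$

We write $S=\mathrm{MEP}(F,\varphi)$ for its solution set. The choices $\varphi\equiv0$, $F\equiv0$ and $F(x,y)=\langle Tx,y-x\rangle$ give equilibrium problems, minimization problems and generalized variational inequalities, respectively. Our hypotheses are those of Song and Zhang [1].

**Condition 1.1** The function $\varphi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in K$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Both algorithms of [1] use the *proximal step* with parameter $r_n>0$, which passes from $x_n$ to a point $u_n\in K$ satisfying

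$$F(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\qquad\forall y\in K.\tag{1.2}$$

The solvability of this step is a separate, known matter; see [2, 3] and [1, Section 2]. The convergence theorems concern sequences that satisfy (1.2), and our proofs use no existence theorem for it.

**Algorithm 1** Fix $u,x_0\in K$. For $n\ge0$, take $u_n$ as in (1.2) and put

$$x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.$$

The main theorem of [1], Theorem 3.1 there, says that under Condition 1.1 this sequence converges strongly to the point of $S$ nearest to $u$, provided that $S\ne\emptyset$, $\{\alpha_n\}\subset(0,1)$ and

$$\text{(C1)}\ \lim_{n\to\infty}\alpha_n=0,\qquad\text{(C2)}\ \sum_{n=0}^\infty\alpha_n=\infty,\qquad\text{(C3)}\ \liminf_{n\to\infty}r_n>0.$$

**Algorithm 2** Fix $x_0\in K$. For $n\ge0$, take $u_n$ as in (1.2) and put

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)u_n.$$

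The companion result [1, Theorem 4.1] gives weak convergence of this sequence to a solution, with (C1) and (C2) replaced by

$$\text{(C4)}\ \limsup_{n\to\infty}\alpha_n<1.$$

Anchoring goes back to Halpern [4]. Kamimura and Takahashi [5] and Xu [6] combined it with proximal steps for which $r_n\to\infty$. Under (C1)–(C3) alone, the obstacle is that $x_n-u_n$ is not known beforehand to tend to zero.

The usual proof shows that $S$ is closed and convex, fixes the projection $x^*=P_Su$, and bounds the iterates. It then distinguishes two cases, according to whether $\|x_n-x^*\|$ is eventually nonincreasing, and treats the second by a lemma of Maingé [7]. This is the route of [1] and, for monotone operators, of Wang and Cui [8]. Saejung and Yotkaew [9] packaged the two cases in a lemma on real sequences, and a lemma of that form is used in the recent work of Chaipunya and Kohsaka [10]. The quantitative analysis of Dinis and Pinto [11] avoids weak compactness and uses only approximate projections, but keeps both cases.

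The simplest earlier method known to us avoids the two cases by dividing the squared residual by $\alpha_n$. Applied to Algorithm 1, it starts from

$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_n\delta_n,\qquad
\delta_n=2\langle u-x^*,x_{n+1}-x^*\rangle-\frac{1-\alpha_n}{\alpha_n}\|x_n-u_n\|^2.\tag{1.3}$$

We borrow this device. We recall it from the literature on Halpern-type methods for split feasibility and split fixed point problems, but cannot name its first source. That method still constructs $x^*$ and bounds the iterates first. It then shows that $\limsup\delta_n$ is finite, shows by the variational characterization of $x^*$ that it is nonpositive, and applies a recursion lemma from [6].

Our simplification is not to choose the limit in advance. We work with

$$E_n=(1-\alpha_n)\Bigl(\|u-u_n\|^2+\frac{\|x_n-u_n\|^2}{\alpha_n}\Bigr),\tag{1.4}$$

which is nonnegative and refers to no solution. A direct calculation gives

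$$\limsup_{n\to\infty}\|x_n-q\|^2+\liminf_{n\to\infty}E_n\le\|u-q\|^2,\qquad\forall q\in S.$$

Along a subsequence realizing $\liminf E_n$, the first term of (1.4) keeps $u_n$ bounded, and the second forces its weak cluster points into $S$. Substituting such a point for $q$ finishes the proof.

Section 2 proves the two standard facts about (1.2) that we need. Section 3 contains the new proof. For completeness, Section 4 derives the weak convergence theorem from the same two facts by the classical argument. Section 5 gives an extension and some remarks.

## 2 Preliminaries and basic results

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use the following textbook facts: bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and lower semicontinuous convex functions on such sets are weakly lower semicontinuous. We also use the identity

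$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2.\tag{2.1}$$

The set $D=\{y\in K:\varphi(y)<\infty\}$ is nonempty and convex. Testing (1.1) and (1.2) at a point of $D$ shows that all solutions and all the points $u_n$ lie in $D$. For $y\notin D$ both inequalities are then automatic.

The next lemma is well known (compare [1–3]). Its second part uses Minty's line segment argument [12].

**Lemma 2.1** *Assume Condition 1.1, and let $x_n$, $u_n$ and $r_n>0$ satisfy (1.2) for all $n$.*

(i) *For every $q\in S$, we have $\|u_n-q\|^2\le\|x_n-q\|^2-\|x_n-u_n\|^2$.*

(ii) *If $u_{n_k}\rightharpoonup p$ and $(x_{n_k}-u_{n_k})/r_{n_k}\to0$, then $p\in S$.*

*Proof* By (1.2) and (A2),

$$F(y,u_n)+\varphi(u_n)-\varphi(y)\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle,\qquad\forall y\in D.\tag{2.2}$$

(i) For $y=q$ the left side is nonnegative, so $\langle q-u_n,u_n-x_n\rangle\ge0$. Expanding $\|(q-u_n)+(u_n-x_n)\|^2$ gives the claim.

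(ii) We have $p\in K$, and the right side of (2.2) tends to zero along $\{n_k\}$. By weak lower semicontinuity, $F(y,p)+\varphi(p)\le\varphi(y)$ for all $y\in D$. In particular, $p\in D$. For $y\in D$ and $t\in(0,1)$, put $y_t=ty+(1-t)p\in D$. Then

$$F(y_t,p)\le\varphi(y_t)-\varphi(p)\le t\bigl(\varphi(y)-\varphi(p)\bigr),$$

so (A1) and (A4) give

$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)\,t\bigl(\varphi(y)-\varphi(p)\bigr).$$

Divide by $t$ and let $t\to0^+$. By (A3), $F(p,y)+\varphi(y)-\varphi(p)\ge0$. $\square$

## 3 Strong convergence of Algorithm 1

**Theorem 3.1** ([1, Theorem 3.1]) *Assume Condition 1.1 and $S\ne\emptyset$. Let $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ satisfy (C1)–(C3). Then, for any $u,x_0\in K$, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $P_Su$, the unique point of $S$ nearest to $u$.*

*Proof* Define $E_n$ by (1.4) and put $L=\liminf_nE_n\in[0,\infty]$. For any $q\in S$, identity (2.1) and Lemma 2.1(i) give

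$$\begin{aligned}
\|x_{n+1}-q\|^2&=\alpha_n\|u-q\|^2+(1-\alpha_n)\|u_n-q\|^2-\alpha_n(1-\alpha_n)\|u-u_n\|^2\\
&\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\bigl(\|u-q\|^2-E_n\bigr).
\end{aligned}$$

Hence, for each real $\ell<L$, the numbers $b_n=\|x_n-q\|^2+\ell-\|u-q\|^2$ satisfy $b_{n+1}\le(1-\alpha_n)b_n$ from some index $N$ on. Thus $b_n\le b_N\prod_{j=N}^{n-1}(1-\alpha_j)$ for $n>N$, and the product tends to zero by (C2). So $\limsup_nb_n\le0$, and letting $\ell\uparrow L$ yields

$$\limsup_{n\to\infty}\|x_n-q\|^2+L\le\|u-q\|^2,\qquad\forall q\in S.\tag{3.1}$$

In particular, $L$ is finite. Choose a subsequence with $E_{n_k}\to L$. By (1.4) and (C1),

$$\|u-u_{n_k}\|^2\le\frac{E_{n_k}}{1-\alpha_{n_k}}\to L,\qquad
\|x_{n_k}-u_{n_k}\|^2\le\frac{\alpha_{n_k}E_{n_k}}{1-\alpha_{n_k}}\to0.\tag{3.2}$$

By the first estimate we may assume that $u_{n_k}\rightharpoonup p$, and then $\|u-p\|^2\le L$. By the second estimate, (C3) and Lemma 2.1(ii), we have $p\in S$. Taking $q=p$ in (3.1) gives $x_n\to p$.

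Now (3.1) implies $\|p-q\|^2+\|u-p\|^2\le\|u-q\|^2$ for all $q\in S$, so $p$ is the unique point of $S$ nearest to $u$. $\square$

## 4 Weak convergence of Algorithm 2

The argument in this section goes back to Opial [13] and is essentially the one in [1]. We claim no novelty for it.

**Theorem 4.1** ([1, Theorem 4.1]) *Assume Condition 1.1 and $S\ne\emptyset$. Let $\{r_n\}\subset(0,\infty)$, and let $\{\alpha_n\}\subset[0,1)$ satisfy (C4). Then the sequences of Algorithm 2 satisfy $\sum_n\|x_n-u_n\|^2<\infty$. If (C3) also holds, then $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $S$.*

*Proof* For $q\in S$, identity (2.1) and Lemma 2.1(i) give

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\alpha_n)\|x_n-u_n\|^2.$$

So $\|x_n-q\|$ converges and $\{x_n\}$ is bounded. Summing and using (C4), we get $\sum_n\|x_n-u_n\|^2<\infty$. In particular, $x_n-u_n\to0$.

Under (C3), Lemma 2.1(ii) places every weak cluster point of $\{x_n\}$ in $S$. If $p$ and $p'$ are two such points, then

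$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Computing the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. Therefore $x_n\rightharpoonup p$ and $u_n\rightharpoonup p$. $\square$

## 5 A deduced result and some remarks

The proof of Theorem 3.1 also permits the parameters $r_n$ to tend to zero slowly.

**Theorem 5.1** *Theorem 3.1 remains true if (C3) is replaced by $\alpha_n/r_n^2\to0$ and all its other hypotheses are kept.*

*Proof* Condition (C3) was used only to obtain $(x_{n_k}-u_{n_k})/r_{n_k}\to0$. Under the new hypothesis, this follows on dividing the second inequality in (3.2) by $r_{n_k}^2$. $\square$

The new hypothesis follows from (C1) and (C3). It also covers $\alpha_n=(n+2)^{-1}$ and $r_n=(n+2)^{-1/3}$, for which (C3) fails.

**Remark 5.2** (1) The following steps of the earlier proofs are dropped, and none of them is moved into a lemma or a citation.

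- *The two cases and Maingé's index sequence.* As in the method based on (1.3), the residual has to vanish only along one subsequence.
- *The induction bounding the iterates.* Boundedness is needed only along that same subsequence, where it is read off from $E_n$.
- *Closedness and convexity of $S$, the projection theorem, and the inequality $\langle u-P_Su,q-P_Su\rangle\le0$.* The existence and uniqueness of the nearest point come out of (3.1).
- *Separate arguments for the finiteness of $\limsup\delta_n$ and for the final convergence.* The single product estimate behind (3.1) gives both $L<\infty$ and $x_n\to p$.

The last three items are savings over the method based on (1.3) as well as over [1].

(2) The recursion in [1] leading to the residual bound discards the negative term of (2.1). Keeping it is what splits our error term into $\|u-q\|^2$, which does not depend on $n$, and $E_n$, which does not depend on $q$. The use of this term is familiar from Halpern's iteration in CAT(0) spaces; see Saejung [14]. One may also view $E_n$ as a penalized value for the problem of minimizing $\|u-\cdot\|^2$ over $S$. A comparison of squared norms in a similar spirit is used for Tikhonov-regularized subgradient flows by Cominetti, Peypouquet and Sorin [15].

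(3) Sections 3 and 4 use the problem only through the two conclusions of Lemma 2.1. They therefore apply unchanged when $u_n=(I+r_nA)^{-1}x_n$, where $A$ is a maximal monotone operator on $H$ and $S=A^{-1}(0)\ne\emptyset$. In that setting (i) follows from monotonicity, and (ii) from the sequential weak–strong closedness of the graph of $A$.

## References

1. Song, Y, Zhang, Q: Proximal algorithms for a class of mixed equilibrium problems. *Fixed Point Theory Appl.* **2012**, 166 (2012)
2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **63**, 123-145 (1994)
3. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117-136 (2005)
4. Halpern, B: Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **73**, 957-961 (1967)
5. Kamimura, S, Takahashi, W: Approximating solutions of maximal monotone operators in Hilbert spaces. *J. Approx. Theory* **106**, 226-240 (2000)
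6. Xu, HK: Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **66**, 240-256 (2002)
7. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16**, 899-912 (2008)
8. Wang, F, Cui, H: On the contraction-proximal point algorithms with multi-parameters. *J. Glob. Optim.* **54**, 485-491 (2012)
9. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75**, 742-750 (2012)
10. Chaipunya, P, Kohsaka, F: The proximal point method and its two variants for monotone vector fields in Hadamard spaces. arXiv:2605.01354 (2026)
11. Dinis, B, Pinto, P: Quantitative results on the multi-parameters proximal point algorithm. arXiv:1912.10175 (2019)
12. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341-346 (1962)
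13. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **73**, 591-597 (1967)
14. Saejung, S: Halpern's iteration in CAT(0) spaces. *Fixed Point Theory Appl.* **2010**, Article ID 471781 (2010)
15. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differ. Equ.* **245**, 3753-3763 (2008)
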